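# Approximation Schemes for Spanning Tree Interdiction on Minor-Free Graphs via Supervalid Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supervalid inequalities strengthen formulations of interdiction games by discarding feasible strategies that are not needed. This paper uses them to obtain worst-case guarantees for spanning tree interdiction, where a leader deletes edges of minimum total cost so that every remaining spanning tree weighs at least a given target. We give a polynomial-time approximation scheme for this game on every class of graphs that excludes a fixed minor, including planar graphs. The target is met exactly, and weights and costs are unrestricted. We also give such a scheme for maximizing the increase in tree weight under a strict budget. On general graphs, the same method gives the factor 2+ε for both problems, for every fixed ε>0. The best previous factor was O(log n), and 2 is optimal under the Small Set Expansion Hypothesis and P≠NP. The main tool is a disjunction of polynomially many linear systems that is supervalid up to a factor 1+ε. Each system deletes a fixed edge set and replaces every other deletion by a small penalty.

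**Keywords:** Network interdiction, Supervalid inequalities, Approximation schemes, Graph minors.

## 1 Introduction

In a binary interdiction game, a leader pays to block elements of a ground set, and a follower then selects the lightest structure that avoids them. This paper concerns the game whose structures are spanning trees. Let $G=(V,E)$ be a connected graph with edge weights $w$ and interdiction costs $c$. Write $\operatorname{mst}(G-U)$ for the minimum weight of a spanning tree that avoids $U\subseteq E$, or $\infty$ if there is none. Given a target $r$, the leader solves

$$z^\star=\min\{c(U)\mid U\subseteq E,\ \operatorname{mst}(G-U)\ge r\}.\tag{1}$$

In the companion problem the leader has a budget $B$ and maximizes the *gain* $f(U)=\operatorname{mst}(G-U)-\operatorname{mst}(G)$:

$$f^\star=\max\{f(U)\mid U\subseteq E,\ c(U)\le B\}.\tag{2}$$

Problem (1) has mostly been studied through exact methods [20, 21]. Wei and Walteros [19] use it as a running example in their theory of supervalid inequalities, a notion due to Israeli and Wood [11]. They first optimize over the edge cuts of $G$, which is easy. They then strengthen the formulation with inequalities that only the remaining strategies must satisfy. This leaves open whether discarding feasible strategies can produce relaxations that are both tractable and provably tight.

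Approximation algorithms have mainly addressed a third objective, the total weight $\operatorname{mst}(G-U)$ under a budget. A logarithmic guarantee [8] was improved to 14 by Zenklusen [22], to 4 by Linhares and Swamy [13], and to $2+\varepsilon$ by Luo, Wang, Wang, and Yu [15]. These guarantees do not transfer to (1) or (2). Their rounding losses are charged to the total weight, which may be far larger than the gain, and (1) tolerates no loss in weight. For (1) and (2), the best known factor is $O(\log n)$, due to Ostrovsky, Rabani, and Siman Tov [17].

Minimum $k$-cut is a special case of (1) with two distinct weights. For that case, Bateni, Farhadi, and Hajiaghayi [2] gave a polynomial-time approximation scheme (PTAS) on minor-free graphs. With many weights, one deleted edge contributes to cuts at many thresholds at once. To our knowledge, no PTAS was known for any of the three objectives, even on planar graphs.

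Our contributions are as follows. All algorithms are deterministic and run in polynomial time for fixed $\varepsilon>0$ and a fixed excluded minor $H$.

1. We give a PTAS for (1) and for (2) on $H$-minor-free graphs, with no violation of the target or the budget. A PTAS for the total-weight objective on these graphs follows.

2. We obtain the factor $2+\varepsilon$ for (1) and (2) on general graphs. Under the Small Set Expansion Hypothesis (SSEH) and P≠NP, this determines the approximation threshold of (1) on every minor-closed class of graphs.

3. We construct polynomially many linear programs, each with a polynomial-time separation routine, whose best value, combined with a minimum cut, determines $z^\star$ within these factors. Their disjunction is supervalid in an approximate sense. It may remove optimal strategies, but it keeps one within $1+\varepsilon$ of optimal unless a minimum cut is already that good.

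Several ingredients come from earlier work. Interpolating between two nested strategies along a hierarchy of components follows [13, 15, 22], and single threshold cuts drive the algorithm of [17]. Enumerating cuts through a packing goes back to [5, 12, 18], and [15] combines it with a cap on the weights. Our use of shifting and separators follows [1, 2]. The new steps are the reduction to a small uniform penalty (Theorem 1), the decomposition of a gain spread over many thresholds into small pieces (Theorem 2), and the argument that buys back the rounding loss (Theorem 3).

Section 2 fixes notation, and Section 3 introduces the inequalities. Section 4 enumerates the systems, Section 5 rounds their solutions, and Section 6 assembles the algorithms. Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

The graph $G$ has $n\ge2$ vertices and $m$ edges, with parallel edges allowed and no loops. Weights are nonnegative integers, costs are positive integers, and $r$ and $B$ are integers. Rational data can be scaled, and edges of cost zero can be deleted in advance. The input length is $N$.

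We set $\alpha=1$ when $G$ is $H$-minor-free for the fixed graph $H$, and $\alpha=2$ when no such assumption is made.

For $F\subseteq E$, let $\kappa(F)$ be the number of components of $(V,F)$. We say that $F$ *spans* an edge $e$ if the ends of $e$ lie in one component of $(V,F)$. For a weight vector $w$ and $t\in\mathbb R$, let $E^w_t=\{e\mid w_e\le t\}$. The superscript is omitted for the input weights. Kruskal's algorithm gives the standard identity

$$\operatorname{mst}(G,w)=\int_0^\infty\big(\kappa(E^w_t)-1\big)\,dt .\tag{3}$$

**Lemma 1.** *Let $U\subseteq U'$ with $G-U$ connected, let $e\notin U$, and let $0<\ell\le\infty$. If $E_t\setminus U'$ does not span $e$ for any $t<w_e+\ell$, then $\operatorname{mst}(G-U')\ge\operatorname{mst}(G-U)+\ell$.*

*Proof.* We have $\kappa(E_t\setminus U')\ge\kappa(E_t\setminus U)$ for all $t$. The inequality is strict for $t\in[w_e,w_e+\ell)$, because $E_t\setminus U$ then contains $e$. Apply (3). □

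**Definition 1 (Lag).** Fix $\tau>0$. The *lag* of an edge $e=uv$ in a subgraph $(V,E')$ containing it is the least $\ell\ge0$ such that every $u$-$v$ cut of $(V,E'\cap E_{w_e+\ell})$ costs at least $\tau$. It is $\infty$ if no such $\ell$ exists.

Finite lags are integers, and lags can be computed by minimum cuts. Suppose $e$ has lag $\ell>0$. Then a minimum $u$-$v$ cut $C$ among the edges of $E'$ lighter than $w_e+\ell$ contains $e$ and costs less than $\tau$. We call $C$ a *lag cut* of $e$.

### 2.2 Two Known Results

Given demand pairs in a graph, a *Steiner forest* is a forest that connects each pair. The first result combines the LP-relative 2-approximation of Goemans and Williamson [9] with the decomposition theorem of Carr and Vempala [4].

**Proposition 1 ([4, 9]).** *Let $y\ge0$ be a rational edge vector that gives value at least 1 to every cut separating a demand pair. In polynomial time, one can compute Steiner forests $F_j$ and convex multipliers $\lambda_j$ with $\sum_j\lambda_j\mathbf 1_{F_j}\le2y$.*

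The second is the algorithmic form [6] of a theorem of DeVos et al. [7].

**Proposition 2 ([6]).** *For every fixed graph $H$ there is an integer $c_H$ with the following property. For $p\ge2$, the vertices of an $H$-minor-free graph can be partitioned in polynomial time into $p$ classes so that deleting any one class leaves treewidth at most $c_Hp$.*

## 3 Penalty-Induced Supervalid Inequalities

### 3.1 Motivation

Call a spanning tree *critical* if it weighs less than $r$. The formulation of [19] for the bipartition given by edge cuts has the inequality $x(S)\ge1$ for each *critical nucleus* $S$. This is a set such that every connected spanning subgraph containing $S$ contains a critical tree. Even the full family of these inequalities can be weak.

**Example 1.** Take a path with $2k-1$ links. Each link consists of a light edge of weight 0 and cost 1, parallel to a heavy edge of weight 1 and cost $k$. Let $r=k$. Then $z^\star=k$, and the minimum cut costs $k+1$.

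A critical tree has at least $k$ light edges. So does a critical nucleus $S$, since $S$ together with all heavy edges contains a critical tree. Giving each light edge the value $1/k$ therefore satisfies all nucleus inequalities at a cost below 2. The gap is linear in $n$ on a series-parallel graph. △

An alternative is to model a deletion as an increase of the weight by a penalty $\Gamma$. This gives inequalities that measure how much each deletion gains. To be valid in general, however, the penalty must be very large, and the relaxation can then collect a large gain from a tiny fraction of a cut. We will show that a small penalty suffices once a suitable edge set has been deleted outright.

### 3.2 Penalized Games and Their Formulation

**Definition 2 (Penalized Game/Faithful Pair).** Let $G-A$ be connected and let $\Gamma>0$. For $X\subseteq E\setminus A$, define

$$\varphi(X)=\operatorname{mst}(G-A,\ w+\Gamma\mathbf 1_X).$$

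The pair $(A,\Gamma)$ is *faithful* to a strategy $U$ if $A\subseteq U$, the graph $G-U$ is connected, and $E_{w_e+\Gamma}\setminus U$ spans $e$ for every $e\in U\setminus A$.

**Proposition 3.** *For every $X\subseteq E\setminus A$, we have $\varphi(X)\le\operatorname{mst}(G-(A\cup X))$. Equality holds if $(A,\Gamma)$ is faithful to $A\cup X$.*

*Proof.* A tree avoiding $A\cup X$ pays no penalty, which gives the inequality. Now suppose the pair is faithful. An edge $e\in X$ with $w_e+\Gamma\le t$ is spanned by $E_t\setminus(A\cup X)$. The two games thus have the same components at every threshold, and (3) gives equality. □

For $x\in[0,1]^{E\setminus A}$ and $y\in[0,1)$, let $X^y=\{e\mid x_e>y\}$. The Lovász extension [14] of $\varphi$ is

$$\hat\varphi(x)=\int_0^1\varphi(X^y)\,dy.$$

It agrees with $\varphi$ on binary vectors. Let $t_1<t_2<\cdots$ be the distinct numbers among $w_e$ and $w_e+\Gamma$, and let $\mathcal F_j$ be the set of maximal forests of $E_{t_j}\setminus A$. Sums over $j$ run over consecutive pairs $t_j,t_{j+1}$.

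**Proposition 4.** *The condition $\hat\varphi(x)\ge\rho$ is equivalent to the inequalities*

$$\operatorname{mst}(G-A)+\sum_j(t_{j+1}-t_j)\,x\big(F_j\setminus E_{t_j-\Gamma}\big)\ge\rho\qquad\forall\,(F_j)_j\in\prod_j\mathcal F_j.\tag{4}$$

*They can be separated by at most $2m$ minimum spanning forest computations.*

*Proof.* Fix $t$. For $e\in E_t\setminus A$, put $x^t_e=0$ if $w_e\le t-\Gamma$, and $x^t_e=x_e$ otherwise. Under the penalties of $X^y$, the edges of weight at most $t$ are exactly those with $x^t_e\le y$. Identity (3), applied in each component of $E_t\setminus A$, shows that

$$\int_0^1\Big(\kappa(\{e\in E_t\setminus A\mid x^t_e\le y\})-\kappa(E_t\setminus A)\Big)dy$$

is the minimum $x^t$-weight of a maximal forest of $E_t\setminus A$. This quantity is constant on each interval $[t_j,t_{j+1})$ and zero outside their union. Integrating over $t$ shows that $\hat\varphi(x)$ is the minimum left-hand side of (4). The minimum is found separately for each $j$. □

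Every variable has a coefficient of at most $\Gamma$ in (4). By the equivalence of separation and optimization [10], we can solve in polynomial time

$$\mathrm{LP}(A,\Gamma,\rho)\qquad\min\big\{c(A)+cx\ \big|\ x\in[0,1]^{E\setminus A}\text{ satisfies (4)}\big\}.$$

In the same way, we can maximize $\hat\varphi(x)$ subject to a bound on $cx$.

## 4 Enumerating Faithful Pairs

There may be exponentially many strategies within a given budget. The next theorem shows that, when lags are small, a short list of pairs is faithful to all of them.

**Theorem 1 (Penalty Reduction).** *Let $B,\tau,\gamma>0$ be rationals of polynomial encoding length. Let $D\subseteq E$ be such that $G-D$ is connected and each of its edges has lag at most $\gamma$ in $G-D$. Put $k=\lceil4B/\tau+f(D)/\gamma\rceil$.*

*In time $N^{O(k)}$, one can compute a family $\mathcal A$ of edge sets, each leaving $G$ connected, with the following property. For every $U$ with $c(U)\le B$ and $G-U$ connected, there is $A\in\mathcal A$ such that $(A,3\gamma)$ is faithful to $U$.*

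*Proof.* Call $F\subseteq E$ a *backbone* if $F\cap E_{w_e+3\gamma}$ spans $e$ for every $e\in E$. We construct polynomially many backbones, one of which has at most $k$ edges in $U$. We then recover $A$ from that backbone.

*Step 1: the edges outside $D$.* For $i\in\mathbb Z$, put $E^i=E_{i\gamma}\setminus D$ and $L^i=E^i\setminus E^{i-1}$. For each of the at most $m$ indices with $L^i\ne\emptyset$, form $G^i$ from $(V,E^{i+1})$ by contracting $E^{i-1}$. The demand pairs of $G^i$ are the ends of the edges in $L^i$, whenever these ends remain distinct.

An edge $e\in L^i$ has lag at most $\gamma$ and satisfies $w_e+\gamma\le(i+1)\gamma$. Hence every cut of $G^i$ that separates a demand pair costs at least $\tau$.

Apply Proposition 1 with $y=c/\tau$ to the disjoint union of the graphs $G^i$. Replace each resulting forest by the corresponding set $F_j$ of original edges. Since $G^i$ only uses edges of $L^i\cup L^{i+1}$, every edge has at most two copies in the union. Therefore

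$$\sum_j\lambda_j\,|F_j\cap U|\le 4c(U)/\tau\le4B/\tau.\tag{5}$$

We claim that $F_j\cap E^{i+1}$ spans every edge of $E^i$. This is vacuous for $i<0$. An edge of $L^i$ is spanned by $E^{i-1}\cup(F_j\cap E^{i+1})$, and by induction $F_j\cap E^i$ spans every edge of $E^{i-1}$. This proves the claim. In particular, $F_j\cap E_{w_e+2\gamma}$ spans every $e\notin D$.

*Step 2: the edges of $D$.* Start with $J=\emptyset$. While some $e\in D\setminus J$ is not spanned by $E_{w_e+\gamma}\setminus(D\setminus J)$, add $e$ to $J$. By Lemma 1, each addition lowers $\operatorname{mst}(G-(D\setminus J))$ by at least $\gamma$. Hence $|J|\le f(D)/\gamma$.

At termination, each $e\in D\setminus J$ is spanned by edges of $(E\setminus D)\cup J$ of weight at most $w_e+\gamma$. Together with Step 1, this shows that every set $F_j\cup J$ is a backbone. By (5), one of these backbones, say $F$, satisfies $|F\cap U|\le k$.

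*Step 3: recovering $A$.* Let $R=F\cap U$, and let $Z$ be the set of ends of edges in $R$. For distinct $u,v\in Z$, let $d(u,v)$ be the least $t$ such that $E_t\setminus U$ connects $u$ and $v$. This number is an edge weight of $G$. Let $T$ be a minimum spanning tree of the complete graph on $Z$ with weights $d$. Let $M$ be the weighted graph on $V$ formed by $F\setminus R$ and $T$.

Fix $e=uv\in E$ and $t=w_e+3\gamma$. We claim that $E_t\setminus U$ connects $u$ and $v$ if and only if the edges of $M$ of weight at most $t$ do.

Each such edge of $M$ has its ends connected in $E_t\setminus U$, which gives one direction. Conversely, suppose that $E_t\setminus U$ connects $u$ and $v$. Take a $u$-$v$ path in $F\cap E_t$. If it avoids $R$, it lies in $M$. Otherwise, let $u'$ and $v'$ be its first and last vertices incident with one of its edges in $R$. The subpaths from $u$ to $u'$ and from $v'$ to $v$ avoid $U$, so $d(u',v')\le t$. Since $T$ is a minimum spanning tree, it joins $u'$ and $v'$ by edges of weight at most $t$. This proves the claim.

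Let $A$ consist of the edges $e$ whose ends are not connected in $M$ by edges of weight at most $w_e+3\gamma$. By the claim, these are exactly the edges $e$ not spanned by $E_{w_e+3\gamma}\setminus U$. An edge outside $U$ spans itself, so $A\subseteq U$ and $(A,3\gamma)$ is faithful to $U$.

The set $A$ is determined by $F$, by a subset $R$ of at most $k$ edges, and by a tree on at most $2k$ vertices whose weights are edge weights of $G$. We enumerate these $N^{O(k)}$ choices and keep the resulting sets that leave $G$ connected. □

## 5 Rounding in Penalized Games

### 5.1 Decomposing the Gain

We need a weighted form of a standard separator argument.

**Lemma 2.** *Let $Q$ be $H$-minor-free, with vertex weights in $[0,\Lambda]$, where $\Lambda>0$. Let $p\ge2$ be fixed and put $b=c_Hp+1$. In polynomial time, one can delete at most a $2/p$ fraction of the total weight so that every remaining component weighs at most $pb\Lambda$.*

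*Proof.* Delete the lightest class given by Proposition 2. Compute a rooted tree decomposition of the rest with bags of size at most $b$ [3].

While the unprocessed vertices weigh more than $pb\Lambda$, choose a deepest node whose subtree contains unprocessed vertices of total weight more than $pb\Lambda$. Delete the unprocessed vertices of its bag, and mark all vertices in the bags of its subtree as processed.

Each component cut off in this round lies in the subtree of one child, so it weighs at most $pb\Lambda$. The round deletes weight at most $b\Lambda$ and processes weight more than $pb\Lambda$. All rounds together therefore delete at most a $1/p$ fraction of the weight. □

For the remainder of the paper, fix a rational $\eta\in(0,1/2)$ and let $p=\lceil4/\eta\rceil$. Set

$$K=p^3(c_Hp+1)\ \text{ if }\alpha=1,\qquad K=p^2\ \text{ if }\alpha=2.$$

**Theorem 2 (Decomposition).** *Let $G$ be connected, with nonnegative rational weights $w$. Let $\Gamma>0$ and $Y\subseteq E$, and put $g(X)=\operatorname{mst}(G,w+\Gamma\mathbf 1_X)-\operatorname{mst}(G,w)$. In polynomial time, one can compute pieces $Y_i\subseteq Y$ with values $0<v_i\le K\Gamma$ such that*

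1. *every edge lies in at most $\alpha$ pieces;*
2. *$\sum_iv_i\ge(1-\eta)\,g(Y)$;*
3. *$g\big(\bigcup_{i\in I}Y_i\big)\ge\sum_{i\in I}v_i$ for every index set $I$.*

*Proof.* Let $w'=w+\Gamma\mathbf 1_Y$, and fix an order on $V$. Call a component of $E^{w'}_t$ *$t$-detached* if it misses the first vertex of the component of $E^w_t$ containing it. The number $\psi(t)$ of such sets is $\kappa(E^{w'}_t)-\kappa(E^w_t)$, so $g(Y)=\int\psi(t)\,dt$.

Every edge of $E^w_t$ that leaves a $t$-detached set belongs to $Y$ and has $w$-weight in $(t-\Gamma,t]$. Suppose $X\subseteq Y$ contains all such edges for a family $\mathcal S$ of $t$-detached sets. Then

$$\kappa\big(E^{w+\Gamma\mathbf 1_X}_t\big)-\kappa(E^w_t)\ge|\mathcal S|.\tag{6}$$

Indeed, each member of $\mathcal S$ is a component of $E_t^{w+\Gamma\mathbf 1_X}$. The first vertices of the components of $E^w_t$ lie in $\kappa(E^w_t)$ further components.

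*Step 1: windows.* Choose a residue $s$ modulo $p$ such that the intervals $[j\Gamma,(j+1)\Gamma)$ with $j\equiv s$ carry at most $g(Y)/p$ of the integral of $\psi$. Their complement consists of the *windows*

$$W=[(j+1)\Gamma,(j+p)\Gamma),\qquad j\equiv s\pmod p.$$

To such a window assign the set $Y^W=\{e\in Y\mid j\Gamma\le w_e<(j+p)\Gamma\}$. These sets are pairwise disjoint. For $t\in W$, every edge of $E^w_t$ leaving a $t$-detached set lies in $Y^W$. In particular, $\psi$ is nonzero on at most $m$ windows, and we ignore the others.

*Step 2: clusters.* Fix a window $W$. For $Z\subseteq V$, define

$$\nu(Z)=\int_W\big|\{S\subseteq Z\mid S\text{ is }t\text{-detached}\}\big|\,dt .$$

The function $\nu$ is monotone, and it is superadditive on disjoint sets. The components of $E^{w'}_t$, over all $t\in W$, form a laminar family of connected sets. Call a member $S$ *large* if $\nu(S)>p^2\Gamma$, and *small* otherwise.

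The minimal large members are disjoint, so there are at most $\nu(V)/(p^2\Gamma)$ of them. Every large member contains one, so the same bound applies to the number of large components at any single threshold. As $W$ is shorter than $p\Gamma$, large components contribute at most $\nu(V)/p$ to $\nu(V)$.

Call the maximal small members *clusters*. They are disjoint and connected, and every small member lies in one of them. Thus each cluster $Z$ has $\nu(Z)\le p^2\Gamma$, and the values $\nu(Z)$ sum to at least $(1-1/p)\nu(V)$.

*Step 3: groups.* If $\alpha=2$, let each cluster form a group by itself.

If $\alpha=1$, let $Q$ have one vertex of weight $\nu(Z)$ for each cluster $Z$, with two vertices adjacent when $G$ has an edge between their clusters. Then $Q$ is a minor of $G$. Apply Lemma 2 with $\Lambda=p^2\Gamma$, and take the remaining components as groups. No edge of $G$ joins two different groups.

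In both cases, the piece of a group consists of the edges of $Y^W$ with an end in one of its clusters. Its value is the sum of $\nu$ over those clusters, which is at most $K\Gamma$. We collect the pieces of positive value from all windows.

Statement 1 holds within each window by construction, and different windows use disjoint edge sets. Statement 2 holds because the three steps retain at least $(1-1/p)^2(1-2/p)\ge1-\eta$ of $g(Y)$.

For statement 3, let $X$ be the union of the chosen pieces. For $t$ in a window, let $\mathcal S$ consist of the $t$-detached sets inside clusters of the chosen groups of that window. Then (6) applies. At all other thresholds its left-hand side is nonnegative. Integrating over $t$ proves the statement.

All integrands are step functions with at most $2m$ breakpoints, so the construction takes polynomial time. □

### 5.2 Rounding a Fractional Strategy

**Proposition 5.** *Fix a pair $(A,\Gamma)$ and a rational $x\in[0,1]^{E\setminus A}$, and put $\beta=(1-\eta)/\alpha$. In polynomial time, one can compute*

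1. *a set $X$ with $c(X)\le cx/\beta$ and $\varphi(X)\ge\hat\varphi(x)-K\Gamma$;*
2. *a set $X$ with $c(X)\le cx$ and $\varphi(X)-\varphi(\emptyset)\ge\beta\big(\hat\varphi(x)-\varphi(\emptyset)\big)-K\Gamma$.*

*Proof.* The point $(cx,\hat\varphi(x))$ is a convex combination of the at most $m+1$ points $(c(X^y),\varphi(X^y))$. Move it vertically to the upper boundary of their convex hull. This gives level sets $X^-\subseteq X^+$ and $\theta\in[0,1]$ with

$$c(X^-)+\theta c(Y)=cx,\qquad\varphi(X^-)+\theta g(Y)\ge\hat\varphi(x).\tag{7}$$

Here $Y=X^+\setminus X^-$, and $g(X)=\varphi(X^-\cup X)-\varphi(X^-)$ for $X\subseteq Y$. If $g(Y)=0$, then $X^-$ satisfies both statements.

Otherwise, apply Theorem 2 to $Y$ in the graph $G-A$ with weights $w+\Gamma\mathbf 1_{X^-}$. Sort the pieces by nondecreasing $c(Y_i)/v_i$. The pieces have total cost at most $\alpha c(Y)$ and total value at least $(1-\eta)g(Y)$. Hence every prefix costs at most $c(Y)/(\beta g(Y))$ per unit of value.

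For $\sigma\in[0,1-\eta]$, let $Y(\sigma)$ be the union of the longest prefix whose value is at most $\sigma g(Y)$. Since no piece has value above $K\Gamma$,

$$g(Y(\sigma))\ge\sigma g(Y)-K\Gamma,\qquad c(Y(\sigma))\le\sigma c(Y)/\beta.\tag{8}$$

For statement 1, take $X=X^-\cup Y(\theta)$ if $\theta\le1-\eta$, and use (7) and (8). If $\theta>1-\eta$, take $X=X^+$, which costs at most $cx/\theta\le cx/\beta$ and has $\varphi(X^+)\ge\hat\varphi(x)$.

For statement 2, take $X=X^-\cup Y(\beta\theta)$. Use (7) and (8), together with $\beta\le1$ and $\varphi(X^-)\ge\varphi(\emptyset)$. □

## 6 Approximation Algorithms

### 6.1 Meeting the Target

Assume $r>\operatorname{mst}(G)$, since otherwise the empty strategy is optimal. Rounding loses $K\Gamma$ in weight, so the linear programs use the raised target

$$\rho(\Gamma)=r-1+(K+1)\Gamma .$$

We must find a penalty that is large enough for Theorem 1 to apply, yet small enough that the raised target costs little more than $z^\star$. Algorithm 1 obtains the candidates from a peeling order of the edges. Put $q=3(K+1)$.

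**Algorithm 1: Penalty Algorithm.**

1. Let the incumbent be a minimum-cost edge cut of $G$.
2. For each power of two $B\in[1,2c(E)]$, set $\tau=\eta B/(2q)$ and perform Steps 3–5.
3. For $j=1,\dots,m$, put $P_j=\{e_1,\dots,e_{j-1}\}$. Let $e_j$ be an edge of maximum lag in $G-P_j$, and call this lag $\ell_j$.
4. For each $j$ with $\ell_j<\infty$ and $G-P_j$ connected, set $\gamma=\max\{\ell_j,1/q\}$ and $\Gamma=3\gamma$. Apply Theorem 1 to $G-P_j$ with $D=\emptyset$ and budget $2B$. For each returned set $A'$, list the pair $(P_j\cup A',\Gamma)$.
5. For each listed pair $(A,\Gamma)$, solve $\mathrm{LP}(A,\Gamma,\rho(\Gamma))$. If it is feasible, round an optimal solution by Proposition 5(1), and replace the incumbent by $A\cup X$ if this is cheaper.
6. Return the incumbent.

**Theorem 3 (Supervalid Disjunction).** *Algorithm 1 lists $N^{O(K/\eta)}$ pairs, and they have the following properties.*

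1. *For every listed pair, any solution of $\mathrm{LP}(A,\Gamma,\rho(\Gamma))$ of value $z$ rounds to a feasible strategy for (1) of cost at most $\alpha z/(1-\eta)$.*
2. *Either a minimum cut costs at most $(1+\eta)z^\star$, or one of these linear programs has a binary solution of value at most $(1+\eta)z^\star$.*

*Proof.* In each call to Theorem 1, we have $k=\lceil16q/\eta\rceil$. This gives the size of the list.

For statement 1, the cost bound is Proposition 5(1). Propositions 3 and 5 also give

$$\operatorname{mst}(G-(A\cup X))\ge\varphi(X)\ge\rho(\Gamma)-K\Gamma>r-1 .$$

The left-hand side is an integer or infinite, so it is at least $r$.

For statement 2, assume that every edge set of cost at most $(1+\eta)z^\star$ leaves $G$ connected. Consider an iteration with $z^\star\le B\le2z^\star$, so that $q\tau\le\eta z^\star$. Initialize $U$ to an optimal strategy, and scan $j=1,2,\dots$ as follows.

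- If $\ell_j=0$, stop.
- If $\ell_j>0$ and $e_j\in U$, continue.
- If $\ell_j>0$ and $e_j\notin U$, add to $U$ a lag cut of $e_j$ in $G-P_j$. Stop if this is the $q$th such addition.

Whenever index $j$ is reached, we have $P_j\subseteq U$. By Lemma 1, an addition at index $j$ therefore raises $\operatorname{mst}(G-U)$ by at least $\ell_j$.

Throughout the scan, $c(U)\le z^\star+q\tau\le(1+\eta)z^\star$, so $G-U$ stays connected. Consequently, every addition has a finite $\ell_j$. Moreover, the scan stops at some index $j^\star\le m$, since otherwise it would end with $U=E$.

Choose $j\le j^\star$ with the smallest $\ell_j$. This lag is finite, and $P_j\subseteq U$. Thus Step 4 processes $j$, and we let $\gamma$ and $\Gamma$ be its parameters. If $\ell_j=0$, then $q\gamma=1$. Otherwise $\gamma=\ell_j$, and the scan made $q$ additions, each gaining at least $\gamma$. In both cases,

$$\operatorname{mst}(G-U)\ge r-1+q\gamma=\rho(\Gamma).$$

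All lags in $G-P_j$ are at most $\gamma$ by the choice of $e_j$, and $c(U\setminus P_j)\le2B$. Theorem 1 therefore returns a set $A'$ such that $(A',\Gamma)$ is faithful to $U\setminus P_j$ in $G-P_j$. With $A=P_j\cup A'$, the pair $(A,\Gamma)$ is faithful to $U$ in $G$. By Proposition 3, the indicator vector of $U\setminus A$ is feasible for $\mathrm{LP}(A,\Gamma,\rho(\Gamma))$, with value $c(U)$. □

Let $\hat z$ be the minimum of the cut cost and the values of all listed linear programs. Theorem 3 gives

$$\frac{1-\eta}{\alpha}\,z^\star\le\hat z\le(1+\eta)\,z^\star .$$

On minor-free graphs, this contrasts with the linear gap of Example 1.

### 6.2 Respecting a Budget

For (2), we cannot enlarge an optimal strategy. We can instead afford a small loss in gain, and we remove large lags directly.

**Theorem 4.** *In time $N^{O(K/\eta)}$, one can compute $U$ with $c(U)\le B$ and $f(U)\ge(1/\alpha-2\eta)f^\star$. If $f^\star=\infty$, the returned strategy disconnects $G$.*

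*Proof.* If a minimum cut costs at most $B$, return it. Otherwise, every affordable strategy leaves $G$ connected and $f^\star$ is finite. We keep the empty strategy as a candidate, so we may assume $f^\star\ge1$ and $B\ge1$.

Try each power of two $\bar f\in[1,2w(E)]$. Call the guess *correct* if $f^\star\le\bar f\le2f^\star$. Set

$$\gamma=\frac{\eta\bar f}{6K},\qquad\Gamma=3\gamma,\qquad q'=\Big\lceil\frac{6K}{\eta}\Big\rceil+1,\qquad\tau=\frac B{q'}.$$

Start with $D=\emptyset$. While some edge has lag greater than $\gamma$ in $G-D$, add a lag cut of that edge to $D$. Abandon the guess as soon as $f(D)>\bar f$.

By Lemma 1, each round raises $f(D)$ by at least $\gamma$. There are therefore at most $\bar f/\gamma+1\le q'$ rounds, and $c(D)\le B$ throughout. In particular, $G-D$ stays connected and $f(D)\le f^\star$. Hence a correct guess is never abandoned.

For each surviving guess, apply Theorem 1 with this set $D$. Its parameter $k$ is at most $5q'$. For each returned $A$ with $c(A)\le B$, maximize $\hat\varphi(x)$ subject to $cx\le B-c(A)$, and round by Proposition 5(2). Every resulting strategy $A\cup X$ respects the budget. We return the best candidate.

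For a correct guess, some listed pair is faithful to an optimal strategy. For this pair, $\hat\varphi(x)\ge\operatorname{mst}(G)+f^\star$ by Proposition 3. We also have $\varphi(\emptyset)\ge\operatorname{mst}(G)$ and $K\Gamma=\eta\bar f/2\le\eta f^\star$. Thus

$$f(A\cup X)\ge\varphi(X)-\operatorname{mst}(G)\ge\beta f^\star-K\Gamma\ge(1/\alpha-2\eta)f^\star .\qquad\square$$

### 6.3 The Approximation Guarantees

**Theorem 5 (Main Theorem).** *Fix a rational $\varepsilon\in(0,1/2)$ and a graph $H$.*

1. *On $H$-minor-free graphs, in time $N^{O_H(\varepsilon^{-5})}$, one can compute a feasible strategy for (1) of cost at most $(1+\varepsilon)z^\star$, and a feasible strategy for (2) of gain at least $(1-\varepsilon)f^\star$.*
2. *On arbitrary graphs, in time $N^{O(\varepsilon^{-3})}$, one can compute a feasible strategy for (1) of cost at most $(2+\varepsilon)z^\star$, and a feasible strategy for (2) of gain at least $(1/2-\varepsilon)f^\star$.*

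*Proof.* Take $\eta=\varepsilon/8$. By Theorem 3, Algorithm 1 returns a feasible strategy of cost at most $\alpha(1+\eta)z^\star/(1-\eta)\le(\alpha+\varepsilon)z^\star$. Theorem 4 covers (2). Finally, $K/\eta$ is $O_H(\varepsilon^{-5})$ for $\alpha=1$ and $O(\varepsilon^{-3})$ for $\alpha=2$. □

Adding the nonnegative constant $\operatorname{mst}(G)$ to the gain preserves a multiplicative guarantee. This gives the following.

**Corollary 1.** *Maximizing $\operatorname{mst}(G-U)$ under a budget admits a PTAS on $H$-minor-free graphs, for every fixed $H$. In particular, so does the $k$ most vital edges problem for minimum spanning trees, with $k$ part of the input.*

**Corollary 2.** *Let $\mathcal G$ be a minor-closed class of graphs. If $\mathcal G$ omits some graph, then (1) admits a PTAS on $\mathcal G$. Otherwise, assuming SSEH and P≠NP, the infimum of the polynomial-time approximation factors for (1) on $\mathcal G$ is exactly 2.*

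*Proof.* The upper bounds follow from Theorem 5. Manurangsi [16] proved that, under SSEH, minimum $k$-cut is NP-hard to approximate within $2-\delta$ for any fixed $\delta>0$.

Given a connected $k$-cut instance with edge set $E$, give all its edges weight 0. Add a copy of a spanning tree whose edges have weight 1 and cost $2c(E)+1$, and set $r=k-1$. A strategy $U\subseteq E$ is feasible exactly when $\kappa(E\setminus U)\ge k$. Since $z^\star\le c(E)$, a $(2-\delta)$-approximate strategy uses no added edge. The hardness therefore transfers to (1). □

Under the same assumptions, the factor 2 is also optimal for (2) on general graphs. A better factor would carry over to the total weight, contradicting the hardness result of [15].

## 7 Conclusion

We have shown that supervalid reasoning gives near-optimal worst-case guarantees for spanning tree interdiction. For fixed accuracy, it suffices to branch on polynomially many deletion sets and replace all other deletions by a small penalty. The resulting linear programs determine the optimum within $1+\varepsilon$ on minor-free graphs and within $2+\varepsilon$ in general. The excluded minor is used only to group clusters so that no edge is paid for twice.

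The running times are far from practical, and we do not know whether $\varepsilon$ can be removed from the exponent of $N$. It would also be interesting to identify other binary interdiction games in which a short list of faithful pairs exists.
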